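# Bayesian Bandit Algorithms with a Diagonal Matrix Inverse: Linear Regret and Phase Transitions in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lam and Zhang proved that Linear Thompson Sampling (LinTS) and Linear Bayesian Upper Confidence Bound (LinBUCB) keep their $\tilde O(\sqrt T)$ regret when two $\alpha$-divergences between the exact and approximate posteriors stay bounded. Their experiments invert only the diagonal of the design matrix. We show that their guarantee cannot be extended to this approximation, even on the isotropic problems used to test it. With at least three arms per round, the regret is linear for almost every parameter, whatever covariance or quantile is used. For the remaining parameters we compute the exponent of the regret whenever it is sublinear. When the parameter is a coordinate vector, we obtain the full phase diagram in terms of one explicit coefficient $\rho$. The regret is at most $T^{o(1)}$ for $\rho\le1/2$, of order $T^{2\rho-1}$ for $1/2<\rho<1$, and linear with a closed-form slope for $\rho>1$. Yet on data collected by the exact algorithms in this same problem, the approximation error tends to zero in every $\alpha$-divergence. The bounded-error assumption therefore cannot be replaced by its counterpart along the exact trajectory.

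## 1 Introduction

Bayesian bandit algorithms select actions from a posterior distribution, through a sample [2, 3, 4] or a quantile [5]. In applications the posterior is often approximated. The approximation then influences which data are collected, and those data determine the next approximation. An error that is negligible on a fixed data set may thus grow over time.

Existing theory largely handles this feedback by assuming that the error stays controlled. Phan et al. [6] show that one bounded $\alpha$-divergence does not prevent linear regret in multi-armed bandits, and Huang et al. [7] obtain optimal regret from two. Huang, Lam and Zhang [1] carry the two-divergence condition to linear bandits, where it gives $\tilde O(d^{3/2}\sqrt T)$ regret for LinTS and $\tilde O(d\sqrt T)$ for LinBUCB. To illustrate their theory, they replace $V_t^{-1}$ by $\operatorname{diag}(V_t)^{-1}$ in both the posterior mean and the covariance [1, Section 4 and Appendix C.5]. On three problems with isotropic random arms, they report regret similar to that of the exact algorithms. They do not verify the divergence condition for this method.

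We know of no regret analysis of this approximation. Neural bandit algorithms [9, 10] use a diagonal matrix, but only in the exploration term. Closest in spirit is the work of Riquelme et al. [8], who study diagonal covariances empirically and stress the feedback between approximation and data collection. For low-rank sketches of $V_t$, Kuzborskij et al. [11] give upper bounds, and Wen et al. [12] show that these can become vacuous. Failures of LinTS and LinUCB caused by insufficient exploration appear in [13, 14]. Our setting is different, because diverse random arms make exploration unnecessary when least squares is solved exactly [15].

In this study, we determine the long-run behavior of the two algorithms implemented in [1]. Choosing the best of $K$ arms inflates the design matrix along the current estimate, and a diagonal inverse cannot undo this inflation. Our contributions are as follows:

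1) We prove linear regret for every $K\ge3$, unless all nonzero coordinates of the parameter have the same magnitude. The bound holds for every symmetric exploration rule and covers two of the three test problems in [1]. For parameters with small coordinates, we also find the leading term of the slope.

2) For the exceptional parameters, which include the third test problem, we compute a feedback gain $g$. If the regret is sublinear, then $g\le1$ and the regret exponent is $\max\{0,2g-1\}$.

3) We solve the case $\theta^*=e_1$ for all $d\ge3$ and $K\ge2$. The approximation is asymptotically exact on data from the exact algorithms. When it collects its own data, it can lose a fraction of the optimal reward arbitrarily close to one.

This paper concerns frequentist regret on a fixed instance as $T$ grows. Our tools come from stochastic approximation [20]. A transition at gain $1/2$ is classical for urn models [16, 17], and our treatment of unstable equilibria follows ideas of Pemantle [18] and Brandière and Duflo [19]. We prove the versions that we need.

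## 2 Methodology

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $e_i$ for the coordinate vectors. The product $x\circ y$ and the quotient $x/y$ of vectors are taken coordinatewise. We write $z_t=O^*(t^\kappa)$ if $z_t=O(t^{\kappa+\eta})$ for every $\eta>0$. In almost-sure statements, implied constants may depend on the sample path. As in [1], $D_\alpha(P_1,P_2)=\frac{1}{\alpha(\alpha-1)}\left(\int p_1^\alpha p_2^{1-\alpha}-1\right)$, with limits taken at $\alpha=0,1$.

At time $t$ the learner receives a set $\mathcal X_t$ of $K$ arms, selects $x_t\in\mathcal X_t$, and observes $r_{t+1}=x_t^\top\theta^*+\xi_{t+1}$. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta^*-x_t^\top\theta^*\Big).$$

**Assumption 2.1.** We have $d\ge3$, $K\ge2$ and $\|\theta^*\|=1$. All arms are drawn independently from a rotation-invariant law $P$ on the unit ball of $\mathbb R^d$ with $\mathbb E_P\|x\|^{-1}<\infty$. The noise variables are independent $\mathcal N(0,\nu^2)$ with $\nu>0$, and are independent of the arms.

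This assumption is in force throughout. The normalization of $\theta^*$ only rescales the rewards. The experiments in [1] scale Gaussian vectors into the unit ball, and both $x/\|x\|$ and $x/\max\{1,\|x\|\}$ satisfy the assumption.

Fix $\lambda>0$, and define
$$V_t=\lambda I+\sum_{n<t}x_nx_n^\top,\qquad D_t=\operatorname{diag}(V_t),\qquad b_t=\sum_{n<t}x_nr_{n+1},$$
$$\hat\theta_t=V_t^{-1}b_t,\qquad w_t=D_t^{-1}b_t.$$
The exact and approximate posteriors are
$$\Pi_t=\mathcal N(\hat\theta_t,\sigma_t^2V_t^{-1}),\qquad Q_t=\mathcal N(w_t,\sigma_t^2D_t^{-1}).$$
Here $\sigma_t>0$ is any deterministic sequence with $\sigma_t=O^*(1)$. The confidence radius $\beta_t\asymp\sqrt{\log t}$ of [1], at any fixed confidence level, is an example. Theorem 3.4 also allows tuning that depends on the horizon.

### 2.1 LinTS with a Diagonal Inverse

Diagonal LinTS acts greedily on a sample from $Q_t$. Equivalently,
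$$x_t\in\arg\max_{x\in\mathcal X_t}\{x^\top w_t+h_t(x)\},\tag{1}$$
where $h_t(x)=\sigma_tx^\top D_t^{-1/2}\eta_t$ and $\eta_t\sim\mathcal N(0,I)$ is drawn afresh. Ties go to the arm listed first.

### 2.2 LinBUCB with a Diagonal Inverse

Diagonal LinBUCB maximizes the $\gamma$-quantile of $x^\top\theta$ under $\theta\sim Q_t$, for a fixed $\gamma\in(0,1)$. This is rule (1) with $h_t(x)=\sigma_tz_\gamma\|x\|_{D_t^{-1}}$, where $z_\gamma$ is the standard normal quantile.

We call these two methods the *diagonal algorithms*. The *exact algorithms* use $\hat\theta_t$ and $V_t$ in place of $w_t$ and $D_t$.

## 3 Regret Analysis

Section 3.1 introduces the coefficient that governs the feedback. Section 3.2 treats generic parameters, and Section 3.3 treats the exceptional ones. Section 3.4 gives the exactly solvable example.

### 3.1 The Selection Coefficient

For a unit vector $u$, let $x(u)$ maximize $u^\top x$ among $K$ independent draws from $P$.

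**Proposition 3.1.** *There are constants $\mu,a>0$ and $\rho\ge0$, depending only on $P$ and $K$, such that*
$$\mathbb E\,x(u)=\mu u,\qquad H(u):=\mathbb E\,x(u)x(u)^\top=a(I+\rho uu^\top).$$
*Moreover, $\rho=0$ if $K=2$, and $\rho>0$ if $K\ge3$.*

Thus $\mu$ is the optimal expected reward per round. We call $\rho$ the *selection coefficient*. The next result is the baseline for our lower bounds.

**Proposition 3.2.** *Almost surely $R(T)=O^*(1)$ in each of the following cases: 1) the exact algorithms; 2) rule (1) with $w_t$ replaced by $\hat\theta_t$, keeping the diagonal covariance; 3) the diagonal algorithms with $K=2$.*

The failures below therefore come from the approximation of the mean.

### 3.2 Linear Regret for Almost Every Parameter

**Definition 3.3.** A parameter is *flat* if all its nonzero coordinates have the same absolute value. An exploration rule is *symmetric* if, given the past, the random function $h_t$ is independent of the current arms and noise, and has the same law as $x\mapsto h_t(-x)$.

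There are only finitely many flat unit vectors. Symmetric rules include sampling from, or taking any quantile of, any distribution that is symmetric about $w_t$. That distribution may depend on the history, on $T$, and even on $\theta^*$.

**Theorem 3.4 (Linear regret).** *Suppose $K\ge3$ and $\theta^*$ is not flat. There are $c,C>0$ such that, for every symmetric exploration rule in (1) and every $T$,*
$$\mathbb P\big(R(T)\le cT\big)\le Ce^{-cT}.$$

No variance inflation or choice of quantile can therefore repair the method. The next theorem gives the slope when no coordinate dominates. Put
$$\omega=\|\theta^*\|_\infty,\qquad \Delta^2=\sum_i(\theta_i^*)^6-\Big(\sum_i(\theta_i^*)^4\Big)^2.$$
The quantity $\Delta$ vanishes exactly at the flat parameters.

**Theorem 3.5 (Slope of the regret).** *For every $\rho_0>0$ there are $\omega_0,C_0>0$, depending only on $\rho_0$, with the following property. If $\rho\le\rho_0$ and $\omega\le\omega_0$, then both diagonal algorithms satisfy, almost surely,*
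$$\lim_{T\to\infty}\frac{R(T)}{\mu T}=\frac12\rho^2(1+\rho)^2\Delta^2\,(1+\chi),$$
*where $\chi$ is deterministic and $|\chi|\le C_0\omega$.*

A factor $\rho^2$ reflects the bias that the optimal policy's own data would create. The additional factor $(1+\rho)^2$ comes from feedback.

### 3.3 Regret Exponents for Flat Parameters

For a flat parameter with $s$ nonzero coordinates, define the *gain*
$$g=\begin{cases}\dfrac{\rho(s+\rho)}{s(1+\rho)},&s<d,\\[3mm]\dfrac{\rho}{1+\rho}-\dfrac{2\rho}{d+\rho},&s=d.\end{cases}$$

**Theorem 3.6 (Regret exponents).** *Suppose $\theta^*$ is flat. Run either diagonal algorithm, and let $\mathcal C=\{R(T)=o(T)\}$.*

*1) If $g<1$, then $\mathbb P(\mathcal C)>0$, and $\liminf R(T)/T>0$ almost surely outside $\mathcal C$. If $g>1$, then $\mathbb P(\mathcal C)=0$.*

*2) Almost surely on $\mathcal C$:*

- *if $g\le1/2$, then $R(T)=O^*(1)$;*
- *if $1/2<g<1$, then $R(T)/T^{2g-1}$ converges to a limit in $(0,\infty)$;*
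- *if $g=1$, then $R(T)=T^{1-o(1)}$.*

For $1/2<g<1$, the lower bound $R(T)=\Omega(T^{2g-1})$ thus holds almost surely, and it is attained with positive probability. Under the hypotheses of Theorem 3.5 it is attained with probability one, since $\Delta=0$.

### 3.4 Negative Results under Vanishing Inference Error

The parameter $\theta^*=e_1$ looks ideal for the approximation, because the design matrix $H(e_1)$ of the optimal policy is diagonal.

**Theorem 3.7 (Phase diagram).** *Let $\theta^*=e_1$. For both diagonal algorithms, the following hold almost surely.*

*1) If $\rho\le1/2$, then $R(T)=O^*(1)$.*

*2) If $1/2<\rho<1$, then $R(T)/T^{2\rho-1}$ converges to a limit in $(0,\infty)$.*

*3) If $\rho=1$, then $R(T)=T^{1-o(1)}$ and $R(T)=o(T)$.*

*4) If $\rho>1$, then $w_t$ converges, with $w_{t,1}\to1$ and $w_{t,i}^2\to\frac{\rho-1}{\rho+d-1}$ for every $i\ge2$. Moreover,*
$$\lim_{T\to\infty}\frac{R(T)}{\mu T}=1-\sqrt{\frac{\rho+d-1}{\rho d}}.$$

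In part 4), every irrelevant feature acquires a permanent nonzero weight. For arms uniform on the sphere, $\rho\to\infty$ as $K\to\infty$, so the fraction of the optimal reward that is collected tends to $d^{-1/2}$.

**Theorem 3.8 (Vanishing error on exact data).** *Let $\theta^*=e_1$, and suppose $\sigma_t^2/\log\log t\to\infty$. If the data are collected by exact LinTS or exact LinBUCB, then almost surely*
$$D_\alpha(\Pi_t,Q_t)\to0\qquad\text{for every }\alpha\in\mathbb R.$$

The scale $\beta_t$ of [1] meets this condition. The assumption in [1] bounds two divergences along the trajectory of the *approximate* algorithm. Theorems 3.7 and 3.8 show that it cannot be moved to the trajectory of the exact algorithm, even if all divergences are required to vanish.

There is no conflict with the theorems of [1]. When $\rho>1/2$, the proof of Theorem 3.7 shows that a diagonal algorithm eventually has $\|w_t-\hat\theta_t\|\ge t^{-1/2+c}$ for some $c>0$. On its own data, then, $\mathrm{KL}(Q_t,\Pi_t)\ge\|w_t-\hat\theta_t\|_{V_t}^2/(2\sigma_t^2)\to\infty$, and their assumption fails.

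**Outline of Proof Techniques.** Complete proofs are in Appendix A. Small regret forces $V_t/t$ to be near $H(\theta^*)$, which biases $w_t$ unless $\theta^*$ is flat. A reflection argument shows that symmetric exploration cannot cancel the bias. Near a flat parameter, the accumulated error follows a recursion of the form $y_{t+1}\approx(1+g/t)y_t+\text{noise}$. The main difficulty is that the LinBUCB bonus can be larger than the statistical error, so it cannot simply be discarded. Lemma A.1 uses rotation invariance to isolate its first-order effect, which then cancels by symmetry. For $\theta^*=e_1$, a quartic potential controls the global dynamics.

## 4 Examples

In this section we evaluate the formulas above; no simulations are involved. We take $P$ uniform on the unit sphere. With $m_2=\mathbb E(u^\top x(u))^2$, taking the trace of $H(u)$ gives $\rho=(dm_2-1)/(1-m_2)$.

For $d=3$, the projection of an arm is uniform on $[-1,1]$. Hence $m_2=1-\frac{4K}{(K+1)(K+2)}$ and
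$$\rho=\frac{(K-1)(K-2)}{2K}.$$
For fixed $K$ and $d\to\infty$, we have $\rho\to\mathbb E(\max_{k\le K}Z_k)^2-1$ with independent standard normal $Z_k$. These moments are tabulated in [21].

**The coordinate parameter.** Theorem 3.7 gives the following orders of regret. Percentages are the fraction of the optimal reward that is lost. Decimals are rounded, and the last two columns give limiting values as $d\to\infty$.

| $K$ | $\rho$, $d=3$ | Regret, $d=3$ | $\rho$, large $d$ | Regret, large $d$ |
|---|---|---|---|---|
| 3 | $1/3$ | $O^*(1)$ | 0.276 | $O^*(1)$ |
| 4 | $3/4$ | $T^{1/2}$ | 0.551 | $T^{0.10}$ |
| 5 | $6/5$ | linear, 5.7% | 0.800 | $T^{0.60}$ |
| 6 | $5/3$ | linear, 14.4% | 1.022 | linear, 1.1% |
| 10 | $18/5$ | linear, 28.0% | 1.712 | linear, 23.6% |

**Problems P2 and P3 of [1].** These have $K=10$, with $\theta^*\propto(\sin1,\dots,\sin d)$ and with $\theta^*$ proportional to a uniform draw from $(0,1)^d$. The first is not flat, and the second is almost surely not flat. Both have linear regret in every dimension $d\ge3$, by Theorem 3.4. As $d\to\infty$, equidistribution and the law of large numbers give $d^2\Delta^2\to1/4$ and $108/175$, respectively. By Theorem 3.5, the lost fractions are asymptotically about $2.7/d^2$ and $6.7/d^2$. Such slopes are easy to miss over a short horizon.

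**Problem P1 of [1].** Here $\theta^*\propto(1,-1,1,\dots)$ is flat with $s=d$. The condition $g>1/2$ is equivalent to $3\rho^2-(d-5)\rho+d<0$. This has no solution for $3\le d\le20$, a range that contains the dimensions used for P1 in [1]. For $K=10$ and large $d$, however, Theorems 3.5 and 3.6 give polynomial regret almost surely. The exponent tends to the limit of $(\rho-1)/(\rho+1)$, about $0.26$. This limiting exponent tends to one as $K$ grows.

## 5 Conclusions

The rate preservation proved in [1] does not extend to the diagonal inverse used to illustrate it. With three or more isotropic arms, that method has linear regret for all but finitely many parameter directions. It can fail even when it is asymptotically exact on data from the exact algorithms. Keeping the exact mean removes the failure on these problems. We have not determined whether $w_t$ converges for every parameter, or the value of $\mathbb P(\mathcal C)$ for every flat parameter with $g<1$.

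## A Proof

Write $\theta=\theta^*$, and let $\mathcal F_t$ be the history before round $t$. Put $H_t=\mathbb E[x_tx_t^\top\mid\mathcal F_t]$, and let $\bar r_t$ be the conditional expected regret of round $t$. Constants $c,C$ may depend on the instance and change between lines.

We use two standard martingale facts.

- A martingale with uniformly conditionally sub-Gaussian increments is almost surely $O(\sqrt{t\log\log t})$.
- For uniformly bounded, nonnegative, $\mathcal F_{t+1}$-measurable $Y_t$, almost surely $\sum_{t\le T}Y_t=(1+o(1))\sum_{t\le T}\mathbb E[Y_t\mid\mathcal F_t]+O(1)$ [22].

The second fact gives
$$R(T)=(1+o(1))\sum_{t\le T}\bar r_t+O(1).\tag{2}$$

For $\theta^\top w>0$, define $\tau(w)=w/(\theta^\top w)-\theta\in\theta^\perp$. The unit vector with coordinate $\tau$ is $u(\tau)=(\theta+\tau)/\sqrt{1+\|\tau\|^2}$. We write $P_\perp$ for the orthogonal projection onto $\theta^\perp$.

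### A.1 Proofs of Results in Section 3.1

*Proof of Proposition 3.1.* The law of $x(u)$ is invariant under orthogonal maps fixing $u$. This gives the stated forms, with $a=\mathbb E(v^\top x(u))^2>0$ for any unit $v\perp u$. Also $\mu>0$, since it is the expected maximum of at least two independent copies of a nondegenerate centered variable.

For $x\sim P$, put $y_1=u^\top x$ and $y_2=v^\top x$. Their common distribution function $F$ is continuous, and strictly increasing on their support. The law of $x(u)$ has density $KF(y_1)^{K-1}$ with respect to $P$. When integrating even functions, we may replace this density by $\psi(|y_1|)$, where
$$\psi(y)=\tfrac K2\big(F(y)^{K-1}+(1-F(y))^{K-1}\big).$$
Since $y_1$ and $y_2$ are exchangeable,
$$a\rho=\mathbb E\big[(y_1^2-y_2^2)\psi(|y_1|)\big]=\tfrac12\mathbb E\big[(y_1^2-y_2^2)(\psi(|y_1|)-\psi(|y_2|))\big].$$
For $K=2$, $\psi$ is constant. For $K\ge3$, it is strictly increasing on the support of $|y_1|$. The claim follows. ∎

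We next control the effect of exploration. Call $h:\mathbb R^d\to\mathbb R$ *$\delta$-small* if it is positively homogeneous of degree one and $\delta$-Lipschitz. Let $x(u,h)$ maximize $u^\top x+h(x)$ among $K$ draws. Let $r(u,h)$ be its expected regret, and put
$$B(u,h)=\mathbb E\,x(u,h)x(u,h)^\top-H(u).$$
Supremum norms of functions are taken over the unit ball.

**Lemma A.1.** *For unit vectors $u,u'$, $\delta$-small functions $h,h'$, and every orthogonal matrix $U$:*

*1) $B(Uu,h)=UB(u,h(U\cdot))U^\top$ and $\|B(u,h)\|\le C\delta$.*

*2) $\|B(u,h)-B(u',h')\|\le C(\delta\|u-u'\|+\|h-h'\|_\infty+\delta^2)$.*

*3) $\big|r(u,h)-\frac\mu2\|u-\theta\|^2\big|\le C\delta(\|u-\theta\|+\delta)$.*

*Proof.* We first show that, for $x\sim P$ and every interval $J$,
$$\mathbb P\big(u^\top x+h(x)\in J\big)\le C(|J|+\delta^2).\tag{3}$$
We may assume $\delta\le1/4$. Write $x=\|x\|(u\cos\varphi+v\sin\varphi)$ with a unit $v\perp u$. The variables $\|x\|,v,\varphi$ are independent. As $d\ge3$, the density of $\varphi$ on $[0,\pi]$ is at most $C\sin\varphi$.

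The event $\sin\varphi<2\delta$ has probability at most $C\delta^2$. On the complementary interval, $u^\top x+h(x)$ is Lipschitz in $\varphi$, with derivative at most $-\|x\|\sin\varphi/2$ almost everywhere. A change of variables bounds the contribution of this interval by $C|J|\,\mathbb E\|x\|^{-1}$. This proves (3).

If $x(u,h)\ne x(u,h')$, then two arms have values of $u^\top x+h(x)$ within $2\|h-h'\|_\infty$ of each other. By (3) and a union bound,
$$\mathbb P\big(x(u,h)\ne x(u,h')\big)\le C(\|h-h'\|_\infty+\delta^2).\tag{4}$$
Applying (3) to the zero function similarly gives $\mathbb P(x(u,0)\ne x(u,h))\le C\delta$.

1) The identity follows by rotating all arms. The bound follows from the last probability estimate.

2) Take a rotation with $Uu'=u$ and $\|U-I\|=\|u-u'\|$. By part 1), $B(u,h)$ is within $C\delta\|u-u'\|$ of $B(u',h(U\cdot))$. Now apply (4), using $\|h(U\cdot)-h'\|_\infty\le\delta\|u-u'\|+\|h-h'\|_\infty$.

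3) Proposition 3.1 gives $r(u,0)=\mu(1-u^\top\theta)=\frac\mu2\|u-\theta\|^2$. The arms $x(u,0)$ and $x(u,h)$ differ with probability at most $C\delta$. Their $u$-values differ by at most $2\delta$, so their mean rewards differ by at most $2\delta+2\|u-\theta\|$. ∎

Let $u_t$ be the direction of the center used by the algorithm, either $w_t$ or $\hat\theta_t$. Set $u_t=\theta$ if the center is zero.

**Lemma A.2.** *For the exact algorithms, the diagonal algorithms, and the variant in Proposition 3.2, the following hold almost surely, with $\ell_t=\sqrt{(\log\log t)/t}$.*

*1) $V_t=\sum_{n<t}H_n+O(t\ell_t)$ and $b_t=V_t\theta+O(t\ell_t)$.*

*2) Eventually $V_t\succeq ctI$, $D_t\succeq ctI$ and $c\le\|w_t\|\le C$. Also $\hat\theta_t-\theta=O(\ell_t)$.*

*3) $H_t=H(u_t)+O^*(t^{-1/2})$, and*
$$\bar r_t=\tfrac\mu2\|u_t-\theta\|^2+O^*(t^{-1/2})\|u_t-\theta\|+O^*(t^{-1}).\tag{5}$$

*Proof.* Part 1) is the first martingale fact. Under any selection rule,
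$$H_t\succeq a_0I,\qquad a_0=\mathbb E\min_{x\in\mathcal X_1}(e_1^\top x)^2>0.\tag{6}$$
This gives the bounds on $V_t$, $D_t$ and $\hat\theta_t$. It also gives $ct\le\theta^\top b_t\le\|b_t\|\le Ct$ eventually. Since $D_t\preceq(\lambda+t)I$, the bounds on $w_t$ follow.

Divide the index by the norm of the center. The exploration term is then $\delta_t$-small, with $\mathbb E[\delta_t^2\mid\mathcal F_t]\le C\sigma_t^2/t$ eventually. Lemma A.1 gives part 3). ∎

*Proof of Proposition 3.2.* In cases 1) and 2), $u_t-\theta=O(\ell_t)$. In case 3), $H(u)=aI$, so Lemma A.2 gives $V_t=atI+O^*(t^{1/2})$ and $w_t-\theta=O^*(t^{-1/2})$. In every case, (5) gives $\bar r_t=O^*(t^{-1})$, and (2) completes the proof. ∎

### A.2 Proofs of Results in Section 3.2

*Proof of Theorem 3.4.* Let $w^*=\operatorname{diag}(H(\theta))^{-1}H(\theta)\theta$, so that
$$w_i^*=\frac{(1+\rho)\theta_i}{1+\rho\theta_i^2}.$$
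Since $\rho>0$ and $\theta$ is not flat, $w^*$ and $\theta$ are linearly independent. For some $\kappa>0$, the set $\mathcal U=\{x:\theta^\top x\ge\kappa,\ x^\top w^*\le-\kappa\}$ therefore has positive $P$-measure.

**Step 1:** We show that $\|w_t-w^*\|<\kappa$ implies $\bar r_t\ge p:=\kappa P(\mathcal U)^K$.

Condition on $\mathcal F_t$, and draw $y_1,\dots,y_K$ independently from $P(\cdot\mid\mathcal U)$. The following two configurations have the same law:

- arms $(y_1,-y_2,-y_3,\dots,-y_K)$ with exploration term $h_t$;
- arms $(y_2,-y_1,-y_3,\dots,-y_K)$ with exploration term $h_t(-\cdot)$.

If the first arm were selected in both, then
$$w_t^\top(y_1+y_2)+h_t(y_1)-h_t(-y_2)\ge0,\qquad w_t^\top(y_1+y_2)+h_t(-y_2)-h_t(y_1)\ge0.$$
Their sum contradicts $w_t^\top y_k<0$. Hence, given an arm set of this form, the first arm is selected with probability at most $1/2$. Any other choice costs at least $2\kappa$, and such arm sets have probability $P(\mathcal U)^K$.

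**Step 2:** We show that small regret forces $w_t$ close to $w^*$.

Let $x_n^*$ be the optimal arm in round $n$, and fix a small $\eta>0$. By (3), the gap between the two best arms is below $\eta$ with probability at most $C_1\eta$. By the maximal Azuma–Hoeffding inequality, the following hold outside an event of probability $C_\eta e^{-c_\eta T}$, uniformly over exploration rules:

- at most $2C_1\eta T$ of the first $T$ rounds have a gap below $\eta$;
- for all $t\le T$, both $\sum_{n<t}(x_n^*x_n^{*\top}-H(\theta))$ and $\sum_{n<t}x_n\xi_{n+1}$ have norm at most $\eta T$;
- $R(T)\ge\sum_{t\le T}\bar r_t-\eta T$.

Suppose these hold and $R(T)\le\eta^2T$. Then $x_n\ne x_n^*$ in at most $(1+2C_1)\eta T$ rounds. For $T/2\le t\le T$, it follows that
$$\|V_t/t-H(\theta)\|+\|b_t/t-H(\theta)\theta\|\le C(\eta+1/T).$$
For small $\eta$ and large $T$, this gives $\|w_t-w^*\|<\kappa$ throughout that range.

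By Step 1, $R(T)\ge(p/2-\eta)T$. This contradicts $R(T)\le\eta^2T$ for small $\eta$. Enlarging the constant $C$ in the theorem covers small $T$. ∎

*Proof of Theorem 3.5.* In this proof, all constants depend only on $\rho_0$, and $\omega$ is sufficiently small. Put $g_0=\rho/(1+\rho)$. For a probability measure $\pi$ on the unit sphere, define
$$p=\int(u^\top\theta)u\,d\pi,\qquad q=\int u\circ u\,d\pi,\qquad W(\pi)=\frac{\theta+\rho p}{\mathbf 1+\rho q}.$$
Let $\pi_t$ be the empirical measure of $u_1,\dots,u_{t-1}$. Lemma A.2 gives $w_t-W(\pi_t)\to0$. This remains true if finitely many initial directions are dropped.

**Step 1:** We localize the trajectory.

Write $\theta+\rho p=z\theta+b_\perp$ with $b_\perp\perp\theta$, so that $z=1+\rho\int(u^\top\theta)^2d\pi\in[1,1+\rho]$. Let $\Gamma=\operatorname{diag}(\mathbf 1+\rho q)^{-1}$. Since $q$ is a probability vector, $\|\Gamma\|\le1$ and $\|\Gamma\theta-\theta\|\le\rho\omega$. Hence, for every $\pi$,
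$$\theta^\top W(\pi)\ge z(1-C\omega),\qquad\|P_\perp W(\pi)\|\le\|b_\perp\|+z\rho\omega.$$
Thus $\tau_t=\tau(w_t)$ is eventually defined and bounded.

If $\pi$ is supported on $\{u(\tau):\|\tau\|\le r\}$, then $b_\perp=\rho\int(u^\top\theta)^2\tau(u)\,d\pi$ has norm at most $(z-1)r$. Consequently,
$$\|\tau(W(\pi))\|\le\frac{g_0r+\rho\omega}{1-C\omega}.\tag{7}$$
It follows that $r=\limsup\|\tau_t\|$ is at most the right side of (7), so $r\le C_1\omega$ for a suitable $C_1>0$.

Let $\mathcal B$ be the closed ball of radius $2C_1\omega$ in $\theta^\perp$. Let $\mathcal T(\tau)=\tau(W(\pi))$ for $\pi$ the point mass at $u(\tau)$. By (7), $\mathcal T$ maps $\mathcal B$ into itself.

**Step 2:** We prove convergence.

For a point mass,
$$p(\tau)=\frac{\theta+\tau}{1+\|\tau\|^2},\qquad q(\tau)=\frac{(\theta+\tau)\circ(\theta+\tau)}{1+\|\tau\|^2}.$$
On $\mathcal B$, their derivatives along $\theta^\perp$ are $I+O(\omega)$ and $O(\omega)$ in operator norm. On the convex hull of their values, we have $\|p-\theta\|=O(\omega)$ and $\|q\|_\infty=O(\omega^2)$. There,
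$$\partial_pW=\rho I+O(\omega),\qquad\partial_qW=O(\omega),\qquad\tau'(W)=\frac{P_\perp}{1+\rho}+O(\omega).$$
Identify measures on $\mathcal B$ with measures on the sphere. For $\pi$ supported on $\mathcal B$ and $\tau_0\in\mathcal B$, integrating these derivatives along segments yields
$$\tau(W(\pi))-\mathcal T(\tau_0)=g_0\int(\tau-\tau_0)\,d\pi+O\Big(\omega\int\|\tau-\tau_0\|\,d\pi\Big).\tag{8}$$
So $\mathcal T$ is a contraction, with a fixed point $\tau^*\in\mathcal B$. Applying (8) to the empirical measures gives
$$\limsup\|\tau_t-\tau^*\|\le(g_0+C\omega)\limsup\|\tau_t-\tau^*\|.$$
Hence $\tau_t\to\tau^*$.

**Step 3:** We compute the limit.

Use (8) with the point mass at $\tau^*$ and $\tau_0=0$. This gives $\|\tau^*\|=(1+\rho)\|\mathcal T(0)\|(1+O(\omega))$. With $f_i=1/(1+\rho\theta_i^2)$,
$$\|\mathcal T(0)\|^2=\frac{\frac12\sum_{i,j}\theta_i^2\theta_j^2(f_i-f_j)^2}{(\sum_i\theta_i^2f_i)^2}=\rho^2\Delta^2(1+O(\omega^2)),$$
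because $\Delta^2=\frac12\sum_{i,j}\theta_i^2\theta_j^2(\theta_i^2-\theta_j^2)^2$. Finally, (2) and (5) give
$$\frac{R(T)}{\mu T}\to1-(1+\|\tau^*\|^2)^{-1/2}=\tfrac12\|\tau^*\|^2(1+O(\omega^2)).\qquad∎$$

### A.3 Proofs of Results in Section 3.3

We begin with two lemmas on scalar recursions.

**Lemma A.3.** *Let $y_t$ and $g_t$ be $\mathcal F_t$-measurable, and suppose*
$$y_{t+1}=(1+g_t/t)y_t+\zeta_t+f_t,$$
*where $\zeta_t$ is a uniformly conditionally sub-Gaussian martingale difference. Put $\Lambda_t=\prod_{n<t}\max\{1+g_n/n,1/2\}$. Almost surely on the event that $g_t$ has a finite limit $g$, we have $\Lambda_t=t^{g+o(1)}$ and the following.*

*1) If $f_t=O^*(t^{\kappa-1})$ with $\kappa\ge1/2$, then either $y_t=O^*(t^\kappa)$, or $g>\kappa$ and $y_t/\Lambda_t$ has a finite nonzero limit.*

*2) Assume $\mathbb E[\zeta_t^2\mid\mathcal F_t]\ge c>0$ for all $t$, on the whole probability space. If $g>1/2$ and $f_t=o(t^{-1/2})$, then $y_t/\Lambda_t$ has a finite nonzero limit.*

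*Proof.* Taking logarithms gives the estimate on $\Lambda_t$.

1) Let $m_t=\sum_{n<t}(\zeta_n+f_n)=O^*(t^\kappa)$ and $z_t=y_t-m_t$. For large $t$,
$$\frac{z_{t+1}}{\Lambda_{t+1}}-\frac{z_t}{\Lambda_t}=\frac{g_tm_t}{t\Lambda_{t+1}}=O^*(t^{\kappa-g-1}).$$
If $g\le\kappa$, summing gives $z_t=O^*(t^\kappa)$. If $g>\kappa$, then $z_t/\Lambda_t$ and $y_t/\Lambda_t$ converge to the same limit. When that limit is zero, summing the tail again gives $z_t=O^*(t^\kappa)$.

2) Fix rationals $1/2<g_-<g_+$. Let $\mathcal E$ be the event that $g_t\to g\in(g_-,g_+)$, $f_t=o(t^{-1/2})$ and $y_t=O^*(t^{1/2})$. By part 1), it suffices to prove $\mathbb P(\mathcal E)=0$.

Let $\tilde g_n$ be $g_n$ clipped to $[g_-,g_+]$, and put $c_{t,n}=\prod_{j=t}^n(1+\tilde g_j/j)^{-1}$. These weights are $\mathcal F_n$-measurable and satisfy $c(t/n)^{g_+}\le c_{t,n}\le C(t/n)^{g_-}$. Define
$$Y_t=y_t+\sum_{n\ge t}c_{t,n}\zeta_n.$$
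On $\mathcal E$, for large $t$, the recursion gives
$$c_{t,N}\,y_{N+1}=y_t+\sum_{n=t}^Nc_{t,n}(\zeta_n+f_n).$$
The left side tends to zero as $N\to\infty$. Hence $Y_t=-\sum_{n\ge t}c_{t,n}f_n=o(\sqrt t)$ on $\mathcal E$.

Given $\mathcal F_t$, the series in $Y_t$ has mean zero and variance at least $ct$. By Burkholder's inequality, its fourth moment is at most $Ct^2$. The Paley–Zygmund inequality therefore gives $c_1,c_2>0$ such that $\mathcal A_t=\{Y_t^2\ge c_1t\}$ satisfies $\mathbb P(\mathcal A_t\mid\mathcal F_t)\ge c_2$. Thus
$$\mathbb P(\mathcal A_t\cap\mathcal E)\ge c_2\mathbb P(\mathcal E)-\mathbb E\big|\mathbf 1_{\mathcal E}-\mathbb P(\mathcal E\mid\mathcal F_t)\big|.$$
The left side tends to zero. So does the last term, by Lévy's zero-one law. Hence $\mathbb P(\mathcal E)=0$. ∎

**Lemma A.4.** *Run a diagonal algorithm, and suppose $\theta_i=0$. Then $y_t=b_{t,i}$ satisfies the recursion and the variance condition of Lemma A.3, with $f_t=O^*(t^{-1})$ and*
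$$g_t=\frac{a\rho\,t\,u_t^\top\theta}{(D_t)_{ii}\|w_t\|}+O^*(t^{-1/2}).\tag{9}$$

*Proof.* The increment $x_{t,i}r_{t+1}$ has conditional mean $(H_t\theta)_i$. By (6), its conditional variance is at least $\nu^2a_0$.

Let $\bar B(u)=\mathbb E[B(u,h_t/\|w_t\|)\mid\mathcal F_t]$, and let $U$ change the sign of coordinate $i$. Since $D_t$ is diagonal, $h_t(U\cdot)$ has the same conditional law as $h_t$. Also $U\theta=\theta$. Lemma A.1, part 1), then gives $(\bar B(Uu)\theta)_i=-(\bar B(u)\theta)_i$. As $\|Uu-u\|=2|u_i|$, part 2) of that lemma yields
$$(H_t\theta)_i=a\rho(u_t^\top\theta)u_{t,i}+O^*(t^{-1/2})|u_{t,i}|+O^*(t^{-1}).$$
Split the remainder in proportion to its two bounds, so that both parts are $\mathcal F_t$-measurable. Substituting $u_{t,i}=b_{t,i}/((D_t)_{ii}\|w_t\|)$ proves the lemma. ∎

*Proof of Theorem 3.6.* By changing coordinate signs, we may assume $\theta_i=s^{-1/2}$ on its support $\mathcal I$. For a matrix $H$, let $\Phi(H)\in\mathbb R^{2d}$ consist of $H\theta$ and the diagonal entries of $H$. Let $S_t$ consist of $b_t$ and the diagonal entries of $D_t$. Then
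$$S_{t+1}-S_t=\Phi(H_t)+N_{t+1}-N_t,$$
where $N_t$ is a martingale with uniformly conditionally sub-Gaussian increments.

Put $S^*=\Phi(H(\theta))$, $E_t=S_t-tS^*$ and $\varepsilon_t=\|E_t\|/t$. The state $S^*$ has diagonal part $D^*=a(\mathbf 1+\rho\,\theta\circ\theta)$. It produces the estimate $c^*\theta$, where $c^*=(1+\rho)/(1+\rho/s)$.

Lemma A.2, (2) and the Cauchy–Schwarz inequality give
$$\varepsilon_t\le\frac Ct\sum_{n<t}\|u_n-\theta\|+o(1)\le C\sqrt{R(t)/t}+o(1).\tag{10}$$
Conversely, $\varepsilon_t\to0$ implies $u_t\to\theta$, and hence sublinear regret. So $\mathcal C=\{\varepsilon_t\to0\}$ almost surely.

**Step 1:** We linearize the dynamics.

The map $(b,D)\mapsto\tau(b/D)$ is smooth near $S^*$, vanishes at $S^*$, and is invariant under scaling. Its derivative at $S^*$ is
$$L(b,D)=\frac1{c^*}P_\perp\frac{b-c^*\theta\circ D}{D^*}.$$
The derivative of $\tau\mapsto\Phi(H(u(\tau)))$ at zero is $M\tau=a\rho(\tau,2\theta\circ\tau)$. Therefore $LM\tau=A\tau$ on $\theta^\perp$, where $A$ is diagonal with
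$$A_{ii}=\frac\rho{1+\rho}-\frac{2\rho}{s+\rho}\quad(i\in\mathcal I),\qquad A_{ii}=\frac\rho{c^*}=\frac{\rho(s+\rho)}{s(1+\rho)}\quad(i\notin\mathcal I).$$
Its largest diagonal entry is $g$.

Put $X_t=LE_t$. Whenever $\varepsilon_t$ is below a small constant,
$$\tau(w_t)=X_t/t+O(\varepsilon_t^2),\tag{11}$$
$$E_{t+1}=(I+ML/t)E_t+N_{t+1}-N_t+O(\varepsilon_t^2+\sigma_t/\sqrt t),\tag{12}$$
$$X_{t+1}=(I+A/t)X_t+L(N_{t+1}-N_t)+O(\varepsilon_t^2+\sigma_t^2/t),\tag{13}$$
with deterministic constants. Equations (11) and (12) follow from Taylor's theorem and Lemma A.1, part 1).

For the smaller remainder in (13), let $h_t^\circ$ be $h_t$ with $D_t$ replaced by $t\operatorname{diag}(D^*)$. Put $B_t^\circ=\mathbb E[B(\theta,h_t^\circ/\|w_t\|)\mid\mathcal F_t]$. Lemma A.1, part 2), gives
$$H_t=H(u_t)+B_t^\circ+O(\varepsilon_t\sigma_t/\sqrt t+\sigma_t^2/t).$$
By part 1) of that lemma, $B_t^\circ$ is invariant under permutations of $\mathcal I$ and sign changes outside $\mathcal I$. Hence $B_t^\circ\theta$ is a multiple of $\theta$, and the diagonal of $B_t^\circ$ is constant on $\mathcal I$. It follows that $L\Phi(B_t^\circ)=0$, which proves (13).

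**Step 2:** We prove local attraction when $g<1$.

Fix $\kappa$ with $\max\{g,1/2\}<\kappa<1$. Every nonzero eigenvalue of $ML$ is an eigenvalue of $LM$, so all eigenvalues of $ML$ are real and below $\kappa$. There is therefore an inner product, with norm $|\cdot|$, such that $\langle z,MLz\rangle\le\kappa'|z|^2$ for some $\kappa'<\kappa$.

For a large $t_0$, put $Z_t=E_t-(N_t-N_{t_0})$. By (12), there is $\varepsilon_0>0$ such that $t\ge t_0$ and $\varepsilon_t\le\varepsilon_0$ imply
$$|Z_{t+1}|\le(1+\kappa/t)|Z_t|+C\big(\|N_t-N_{t_0}\|/t+\sigma_t/\sqrt t\big).\tag{14}$$
Choose $\varepsilon_1>0$ so that $|z|\le\varepsilon_1$ implies $\|z\|\le\varepsilon_0/2$. Suppose $t_0$ exceeds a large deterministic constant, and
$$|E_{t_0}|\le\varepsilon_1t_0,\qquad\|N_t-N_{t_0}\|\le t^{2/3}\quad\text{for all }t\ge t_0.\tag{15}$$
The last term in (14) is then at most $(1-\kappa)\varepsilon_1$. By induction, $|Z_t|\le\varepsilon_1t$ and $\varepsilon_t\le\varepsilon_0$ for all $t\ge t_0$. Almost surely, the last term in (14) is also $O^*(t^{-1/2})$. Iterating (14) gives $E_t=O(t^\kappa)$, so $\mathcal C$ occurs.

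If $\liminf R(T)/T=0$, then (10) and the bound on $N_t$ show that (15) holds for arbitrarily large $t_0$. This proves the dichotomy in part 1). Letting $\kappa$ decrease, we also obtain
$$E_t=O^*\big(t^{\max\{g,1/2\}}\big)\quad\text{on }\mathcal C.\tag{16}$$

To see that $\mathbb P(\mathcal C)>0$, choose points $y_n$ in the support of $P$ with $t^{-1}\sum_{n<t}y_ny_n^\top\to H(\theta)$. A typical sequence of optimal arms has this property. With positive probability, all arms in each round $n<t_0$ are arbitrarily close to $y_n$, and the noise in these rounds is arbitrarily small. For large $t_0$, this gives the first condition in (15). Given $\mathcal F_{t_0}$, the second fails with probability at most $\sum_{t\ge t_0}Ce^{-ct^{1/3}}<1$.

If $g\le1/2$, then (16), (11), (5) and (2) give $R(T)=O^*(1)$ on $\mathcal C$.

**Step 3:** We find the exact rate when $1/2<g<1$.

Work on $\mathcal C$. By (16), the remainder in (13) is $O^*(t^{2g-2})$. Apply Lemma A.3, part 1), to each coordinate, with $\kappa=\max\{2g-1,1/2\}<g$. It shows that $X_t/t^g$ converges to a finite vector $X_\infty$. We claim that $X_\infty\ne0$ almost surely.

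Suppose $s<d$, and take $i\notin\mathcal I$. Then $X_{t,i}=b_{t,i}/(ac^*)$. By (16), the coefficient in (9) is $g+O^*(t^{g-1})$, so $\Lambda_t/t^g$ has a finite positive limit. Lemma A.4 and Lemma A.3, part 2), give $X_{\infty,i}\ne0$.

Suppose $s=d$, so that $A=gI$, and consider the event $X_\infty=0$. Assume $E_t=O^*(t^\kappa)$ for some $\kappa\in[1/2,g]$, and put $\kappa_+=\max\{2\kappa-1,1/2\}$. Lemma A.3, part 1), applied to (13), gives $X_t=O^*(t^{\kappa_+})$. Since $MLE_t=MX_t$, summing (12) gives $E_t=O^*(t^{\kappa_+})$.

Starting from $\kappa=g$, finitely many repetitions reach $\kappa=1/2$. The remainder in (13) is then $O^*(t^{-1})$. The first coordinate of $L(x,0)$ is a nonzero linear form in $x$. By (6), the reward noise therefore gives the first coordinate of $L(N_{t+1}-N_t)$ a conditional variance bounded below. Lemma A.3, part 2), now shows that the event $X_\infty=0$ is null.

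By (11) and (5), $\bar r_t\sim\frac\mu2\|X_\infty\|^2t^{2g-2}$. Hence
$$\frac{R(T)}{T^{2g-1}}\to\frac{\mu\|X_\infty\|^2}{2(2g-1)}\in(0,\infty).$$

**Step 4:** We treat $g\ge1$.

Here $s<d$; take $i\notin\mathcal I$. On $\mathcal C$, the coefficient in (9) tends to $\rho/c^*=g$. Lemmas A.3 and A.4 give $|b_{t,i}|=t^{g+o(1)}$. If $g>1$, this contradicts $b_t=O(t)$, so $\mathbb P(\mathcal C)=0$. If $g=1$, then $\|u_t-\theta\|\ge t^{-o(1)}$, and (5) and (2) give $R(T)=T^{1-o(1)}$. ∎

### A.4 Proofs of Results in Section 3.4

*Proof of Theorem 3.7.* Since $r_{t+1}=x_{t,1}+\xi_{t+1}$, we have $w_{t,1}=1+O^*(t^{-1/2})$. Write $v_t=(w_{t,2},\dots,w_{t,d})$, and define
$$\Psi(v)=\frac{\rho-1}2\|v\|^2-\frac14\|v\|^4-\frac\rho4\sum_{i\ge2}v_i^4.$$
Its partial derivatives are $\partial_i\Psi(v)=v_i(\rho-1-\|v\|^2-\rho v_i^2)$.

**Step 1:** We show that $\nabla\Psi(v_t)\to0$.

The exact update is
$$w_{t+1,i}-w_{t,i}=\frac{x_{t,i}(r_{t+1}-x_{t,i}w_{t,i})}{(D_{t+1})_{ii}}.$$
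Replacing the denominator by $(D_t)_{ii}$ changes this by $O^*(t^{-2})$, because $\xi_t=O^*(1)$ almost surely. For $i\ge2$, Lemma A.2 shows that the numerator has conditional mean
$$a\big(\rho u_{t,1}u_{t,i}-(1+\rho u_{t,i}^2)w_{t,i}\big)+O^*(t^{-1/2})=\frac{a\,\partial_i\Psi(v_t)}{1+\|v_t\|^2}+O^*(t^{-1/2}).$$
The sequence $v_t$ is bounded, so Taylor's theorem gives
$$\Psi(v_{t+1})-\Psi(v_t)=\frac a{1+\|v_t\|^2}\sum_{i\ge2}\frac{(\partial_i\Psi(v_t))^2}{(D_t)_{ii}}+\zeta_t+O^*(t^{-3/2}).$$
Here $\zeta_t$ is a martingale difference with conditional variance $O(t^{-2})$, so $\sum_t\zeta_t$ converges. Since $\Psi(v_t)$ is bounded and $(D_t)_{ii}\le\lambda+t$,
$$\sum_t\frac{\|\nabla\Psi(v_t)\|^2}t<\infty.\tag{17}$$
By Lemma A.2, $\sup_{t\le n\le(1+\eta)t}\|v_n-v_t\|\le C\eta+o(1)$. If $\|\nabla\Psi(v_t)\|\ge c$ infinitely often, then for small $\eta$ it is at least $c/2$ on infinitely many disjoint intervals $[t,(1+\eta)t]$. This contradicts (17).

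**Step 2:** We identify the limit.

If $\rho\le1$, the only critical point of $\Psi$ is zero. Then $u_t\to e_1$ and $\mathbb P(\mathcal C)=1$. For $s=1$ the gain is $g=\rho$, so Theorem 3.6 gives parts 1) to 3).

Let $\rho>1$. At a critical point with $j$ nonzero coordinates, each of them has square $(\rho-1)/(\rho+j)$. The critical set is finite, $v_t$ is bounded, and $v_{t+1}-v_t\to0$. Hence $v_t$ converges to one critical point, and
$$\|w_t\|^2\to1+\frac{j(\rho-1)}{\rho+j}=\frac{\rho(1+j)}{\rho+j}.$$
Suppose $j<d-1$, and let $i\ge2$ be a coordinate with limit zero. Then $(D_t)_{ii}/t\to a$, so the coefficient in (9) tends to
$$\frac{\rho}{\lim\|w_t\|^2}=\frac{\rho+j}{1+j}>1.$$
Lemmas A.3 and A.4 would make $|b_{t,i}|$ grow faster than $t$, which is impossible. Thus $j=d-1$ almost surely. It follows that $u_{t,1}\to\sqrt{(\rho+d-1)/(\rho d)}$, and (5) and (2) give part 4). ∎

*Proof of Theorem 3.8.* Under an exact algorithm, Lemma A.2 gives $u_t-e_1=O(\ell_t)$ and $V_t/t=H(e_1)+O^*(t^{-1/2})$. The matrix $H(e_1)$ is diagonal.

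Let $h_t^\circ$ be the exploration term with $V_t$ replaced by $tH(e_1)$. Put $B_t^\circ=\mathbb E[B(e_1,h_t^\circ/\|\hat\theta_t\|)\mid\mathcal F_t]$. This matrix is invariant under sign changes of coordinates $2,\dots,d$, so it is diagonal. By Lemma A.1, part 2),
$$H_t=H(u_t)+B_t^\circ+O^*(t^{-1}).$$
The off-diagonal entries of $H_t$ are therefore $O(\ell_t)$. Summing and using Lemma A.2 gives $V_t-D_t=O(t\ell_t)$. Consequently,
$$w_t-\hat\theta_t=D_t^{-1}(V_t-D_t)\hat\theta_t=O(\ell_t).$$

The affine map $y\mapsto\sigma_t^{-1}V_t^{1/2}(y-\hat\theta_t)$ preserves every $\alpha$-divergence. It sends $\Pi_t$ to $\mathcal N(0,I)$ and $Q_t$ to $\mathcal N(m_t,\Sigma_t)$, where
$$\|m_t\|=O\big(\sqrt{\log\log t}/\sigma_t\big)\to0,\qquad\Sigma_t=V_t^{1/2}D_t^{-1}V_t^{1/2}\to I.$$
For each fixed $\alpha$, dominated convergence shows that $D_\alpha(\mathcal N(0,I),\mathcal N(m,\Sigma))$ is finite and continuous near $(m,\Sigma)=(0,I)$, where it vanishes. This proves the theorem. ∎
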